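# THE SHARPEST SINGULARITIES OF THE SPECTRAL FORM FACTOR IN THE GAUSSIAN UNITARY ENSEMBLE WITH A SOURCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian unitary ensemble the spectral form factor, integrated over the energy, reaches its plateau at the Heisenberg time $2N$ with a singularity of exponent $3/2$. We determine how far a deterministic source can sharpen this singularity. If the spectral distribution of the source converges, the exponent in the large $N$ limit is $1+1/(2k)$ for some integer $k\ge1$. We prove that this exponent can occur with a Heisenberg time $Nt_c$ if and only if $0<t_c\le t_k=(k/4-\sum_j\lambda_j^2)^{-1/2}$. Here the $\lambda_j$ are the Bethe roots of the ground state of the antiferromagnetic Heisenberg chain of $2k$ spins. Up to a translation, a single limiting source attains the bound, and its levels are $t_k\lambda_1,\dots,t_k\lambda_k$. For this source the crossover to the plateau has a width of order $N^{1/(2k+1)}$ and is given by a higher Airy function.

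## 1. Introduction

At a fixed energy, the spectral form factor of a large random Hermitian matrix grows linearly and then becomes constant, with a kink at the Heisenberg time. Brézin and Hikami [1] showed that the integral over the energy behaves differently. In the Gaussian unitary ensemble (GUE) it is related exactly to the density of states of the Laguerre ensemble. Because the semicircle is not flat, the kink is replaced by a power $3/2$, with an Airy crossover at finite $N$.

Their identity was rederived and extended by Okuyama [2] and Forrester [3]. An analogue holds for Brownian motion on $U(N)$ started from the identity [4], and Wigner matrices were treated for $\tau\ll N^{5/11}$ in [5].

Reference [1] also introduces a source,
$$H=H_0+V, \tag{1.1}$$
where $H_0$ is deterministic and the $N\times N$ Hermitian matrix $V$ has the weight $\exp(-\frac N2{\rm Tr}V^2)$. A source can flatten the density of states. We ask how much of the kink can be restored in this way. We study
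$$S(\tau)=\langle|{\rm Tr}\,e^{-i\tau H}|^2\rangle-|\langle{\rm Tr}\,e^{-i\tau H}\rangle|^2 , \tag{1.2}$$
which is the integrated form factor of [1], normalized so that the plateau is $N$.

Suppose that the spectral distribution of $H_0$ converges weakly to a probability measure $\mu$. We shall see that $S(Nt)/N$ has a limit $\Sigma(t)$, equal to one beyond a time $t_c$, and that
$$1-\Sigma(t)\sim C\,(t_c-t)^{1+\frac1{2k}},\qquad t\uparrow t_c, \tag{1.3}$$
with $C>0$ and an integer $k\ge1$. We call $k$ the *order* of the source. The GUE has order one, and a kink would correspond to $k=\infty$.

Our main result is that the possible pairs $(k,t_c)$ are exactly those with
$$0<t_c\le t_k=\Big(\frac k4-\sum_{j=1}^k\lambda_j^2\Big)^{-1/2}, \tag{1.4}$$
where $\lambda_1<\dots<\lambda_k$ solve
$$2k\arctan2\lambda_j-\sum_{l=1}^k\arctan(\lambda_j-\lambda_l)=\pi\Big(j-\frac{k+1}2\Big). \tag{1.5}$$
These are the Bethe equations for the ground state of the periodic antiferromagnetic chain of $2k$ spins $1/2$ [6]. Up to a translation, only one source gives equality in (1.4), and its levels are the $t_k\lambda_j$. The $t_k$ decrease, with $t_1=2$, $t_2=\sqrt3$ and $t_k\sim\pi/\sqrt{\ln k}$. Thus the exponent $3/2$ of [1] holds for every source with $t_c>\sqrt3$, and this threshold is optimal.

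We also compute the finite $N$ crossover for the extremal sources. Finally we prove a lower bound on $S(\tau)$ before the Heisenberg time, uniform in $N$ and in $H_0$, when $t_c$ exceeds $t_{k+1}$ by a fixed amount.

The closest earlier results that we know concern the density of states $\rho$. The case $k=1$ of (1.4) is Biane's bound $\rho\le1/\pi$ [7]. The extremal source for $k=2$ is the symmetric two-level source at its threshold of unimodality, found by Hasebe and Ueda [8, Example 2.1]. A source was tuned to produce a new singularity, at the closure of a gap, in [9]. Higher Airy functions are known to arise from flat extrema in multicritical unitary models and for trapped fermions [10]. We are not aware of an earlier form of (1.4) for $k\ge2$, or of its relation to the Bethe equations.

## 2. Form factor with an external source

Let $\epsilon_1,\dots,\epsilon_N$ be the eigenvalues of $H_0$. We put $t=\tau/N>0$, $x=Nt^2$, $a_j=\epsilon_j/t$, and
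$$P(u)=\frac1{u^2+\frac14},\qquad g(\omega)=\frac1N\sum_jP(\omega-a_j),\qquad b(\omega)=\prod_j\frac{\omega-a_j-\frac i2}{\omega-a_j+\frac i2}. \tag{2.1}$$
Then $b'=iNgb$, and $|b|=1$ on the real axis. The rational function $1-b$ vanishes at infinity and has its poles on ${\rm Im}\,\omega=-1/2$. Hence
$$1-b(\omega)=\int_0^\infty U(s)\,e^{i\omega s}ds , \tag{2.2}$$
where $|U(s)|$ is bounded by a polynomial times $e^{-s/2}$. We set $U(s)=0$ for $s<0$. In Appendix A we show that, for every $N$ and $H_0$,
$$N-S(\tau)=\int_x^\infty(s-x)\,|U(s)|^2ds . \tag{2.3}$$
For $H_0=0$ one has $U(s)=e^{-s/2}L^{(1)}_{N-1}(s)$, and (2.3) is the Laguerre identity of [1].

The large $N$ limit follows from the moments of $|U|^2$. We have $0<g\le4$, $\int g\,d\omega=2\pi$, and $|g^{(r)}|\le C_rg$ with absolute constants. Parseval's formula therefore gives, for $n\ge0$,
$$\int_0^\infty s^{n+1}|U|^2ds=\int\bar b\,(-i\partial_\omega)^{n+1}b\,\frac{d\omega}{2\pi}=N^{n+1}\int g^{n+1}\frac{d\omega}{2\pi}+O(N^n). \tag{2.4}$$
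For $n=0$ the value is exactly $N$, so $N^{-1}s|U|^2ds$ is a probability measure. Under this measure, $s/N$ has the same moments, up to $O(1/N)$, as $g(\omega)$ under $g\,d\omega/2\pi$.

Now let the spectral distribution of $H_0$ tend to $\mu$, and define
$$\Theta_t(y)=\int\frac{d\mu(\epsilon)}{(y-\epsilon)^2+t^2/4}. \tag{2.5}$$
At fixed $t$, $g(\omega)$ tends to $t^2\Theta_t(t\omega)$ pointwise. It also converges in $L^1$, since both functions are positive with integral $2\pi$. The limiting moments belong to a law on $[0,4]$, so the law of $s/N$ converges weakly. Integrating the bounded continuous function $(1-x/s)_+$, we obtain
$$1-\Sigma(t)=\frac t{2\pi}\int\big(\Theta_t(y)-1\big)_+\,dy . \tag{2.6}$$

The function $\Theta_t$ is real analytic and vanishes at infinity. For $t<t'$ we have $\Theta_{t'}<\Theta_t\le(t'/t)^2\Theta_{t'}$. Moreover $\Theta_t\le4/t^2$, and $t\Theta_t/2\pi\to\mu$ weakly as $t\to0$. Thus $\max\Theta_t$ decreases continuously and strictly from $\infty$ to $0$. The plateau begins at the unique $t_c$ for which
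$$\max_y\Theta_{t_c}(y)=1 . \tag{2.7}$$

This maximum is attained at finitely many points $y_i$, where $1-\Theta_{t_c}$ has zeros of even orders $2k_i$. As $(t,y)\to(t_c,y_i)$,
$$\Theta_t(y)-1=(A_i+o(1))(t_c-t)-(B_i+o(1))(y-y_i)^{2k_i},\qquad A_i,B_i>0 .$$
Away from these points, $\Theta_t<1$ when $t$ is close to $t_c$. Inserting this in (2.6) proves (1.3), with $k=\max k_i$.

These quantities have a simple meaning in terms of the limiting density $\rho$ of $H$, the free convolution of $\mu$ with the semicircle. By [7], where $\rho$ is positive there is an analytic change of variable $E(y)$, with $E'>0$, such that
$$\rho(E(y))=t/2\pi\quad\Longleftrightarrow\quad\Theta_t(y)=1. \tag{2.8}$$
Since $\partial_t\Theta_t<0$, the functions $\rho-t/2\pi$ and $\Theta_t-1$ vanish to the same order at corresponding points. Hence $t_c=2\pi\max\rho$, and $2k$ is the order of the flattest global maximum of $\rho$.

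It is convenient to scale out the time. Given a point $y_0$ with $\Theta_t(y_0)=1$, let $\nu$ be $t^{-2}$ times the image of $\mu$ under $\epsilon\mapsto(\epsilon-y_0)/t$. Then
$$h_\nu(u)\equiv1-\int P(u-a)\,d\nu(a)=1-\Theta_t(y_0+tu),\qquad \nu(\mathbb R)=t^{-2}. \tag{2.9}$$
We call a finite positive measure $\nu$ *$k$-flat* if $h_\nu(u)=O(u^{2k})$ at the origin. A source of order $k$ gives a $k$-flat measure of mass $t_c^{-2}$. Conversely, suppose that $h_\nu$ is positive except for a zero of order exactly $2k$ at the origin. Undoing the scaling then gives a source of order $k$ with $t_c=\nu(\mathbb R)^{-1/2}$.

We must therefore find the smallest mass of a $k$-flat measure.

## 3. Sources with $k$ levels and the Bethe equations

If $\nu$ has $n$ atoms, $h_\nu$ is a ratio of two monic polynomials of degree $2n$. A $k$-flat measure thus has at least $k$ atoms. If it has exactly $k$, with masses $m_j$ at $\lambda_1<\dots<\lambda_k$, then $h_\nu$ must be
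$$h(u)=\frac{u^{2k}}{\prod_j\big((u-\lambda_j)^2+\frac14\big)}. \tag{3.1}$$
The residue at $\lambda_j+i/2$ gives
$$m_j=-\frac{(\lambda_j+i/2)^{2k}}{\prod_{l\ne j}(\lambda_j-\lambda_l)(\lambda_j-\lambda_l+i)}. \tag{3.2}$$
Conversely, if the numbers (3.2) are positive, the partial fraction expansion of (3.1) is $1-\sum_jm_jP(u-\lambda_j)$.

We now show that all the $m_j$ are positive if and only if (1.5) holds. Put
$$Z(a)=2k\arctan2a-\sum_l\arctan(a-\lambda_l),\qquad I_j=j-\frac{k+1}2 . \tag{3.3}$$
We use $\arg(a+ic)=\pi/2-\arctan(a/c)$ for $c>0$, and the fact that $\prod_{l\neq j}(\lambda_j-\lambda_l)$ has the sign $(-1)^{k-j}$. This gives
$$m_j=|m_j|\exp i\big[\pi I_j-Z(\lambda_j)\big].$$
Therefore (1.5) implies $m_j>0$.

Suppose conversely that all $m_j>0$. With $K(u)=1/(u^2+1)$, the partial fraction expansion gives
$$w(a)\equiv{\rm Re}\,h(a+i/2)=1-\sum_lm_lK(a-\lambda_l). \tag{3.4}$$
Since $K=P*P/4\pi$, the sum equals $P*(1-h)/4\pi$. We have $\int P=2\pi$, and $0\le h\le1$ on the real axis. Hence
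$$\tfrac12\le w(a)\le1 . \tag{3.5}$$

The points $\lambda_j$ cut the line into intervals numbered $j=0,\dots,k$. On the $j$-th interval, (3.1) shows that $h(a+i/2)$ has the phase $\pi(j-k/2)-Z(a)$. By (3.5),
$$(-1)^j\cos\big(Z(a)+\pi k/2\big)>0 .$$
On each interval, $Z+\pi k/2$ thus stays in one band $(\pi n-\pi/2,\pi n+\pi/2)$, and it passes to an adjacent band at each $\lambda_j$. It goes from $0$ at $a=-\infty$ to $\pi k$ at $a=+\infty$, so all $k$ passages are upward. We conclude that
$$Z(\lambda_j)=\pi I_j,\qquad Z'(\lambda_j)\ge0 . \tag{3.6}$$
The first relation is (1.5).

In Appendix B we verify that (1.5) has exactly one increasing solution. By uniqueness it is symmetric, $\lambda_{k+1-j}=-\lambda_j$. There is therefore exactly one $k$-flat measure with $k$ atoms. We denote it by $\nu_k$, and the function (3.1) by $h_k$. The coefficient of $u^{-2}$ in (3.1) at infinity gives its mass,
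$$M_k=\sum_jm_j=\frac k4-\sum_j\lambda_j^2=t_k^{-2}. \tag{3.7}$$

*A source of order $k$ thus has at least $k$ distinct levels. Up to a translation, the only one with exactly $k$ levels is*
$$\mu_k=t_k^2\sum_{j=1}^km_j\,\delta_{t_k\lambda_j}, \tag{3.8}$$
*and it has $t_c=t_k$.*

The first three cases are as follows. For $k=3$ the nonzero roots satisfy $\lambda^2=(2\sqrt{13}-5)/12$.

| $k$ | exponent | $t_k$ | levels | weights |
|---|---|---|---|---|
| 1 | $3/2$ | $2$ | $0$ | $1$ |
| 2 | $5/4$ | $\sqrt3$ | $-1/2,\ 1/2$ | $1/2,\ 1/2$ |
| 3 | $7/6$ | $1.619$ | $-0.695,\ 0,\ 0.695$ | $0.406,\ 0.188,\ 0.406$ |

## 4. Optimal bound on the Heisenberg time

We now allow arbitrary sources, discrete or continuous. We use the classical duality of moment problems [11], and then count the atoms of the extremal measure by a contour argument.

Let $f_n(a)={\rm Im}\,(a-i/2)^{-n}$, and let $\mathcal F$ be the real span of $f_1,\dots,f_{2k}$. For real $|u|<1/2$,
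$$P(u-a)=2\sum_{n\ge0}f_{n+1}(a)\,u^n .$$
Also $\int f_n\,da=\pi\delta_{n1}$. Hence $\nu$ is $k$-flat if and only if
$$\int f\,d\nu=J(f)\equiv\frac1{2\pi}\int f(a)\,da\qquad\text{for all }f\in\mathcal F. \tag{4.1}$$

We maximize $J(f)$ over those $f\in\mathcal F$ which satisfy $f\le1$ on the real axis. The set $\{f\le1,\ J(f)\ge0\}$ is compact. Otherwise a limit of normalized elements would be a nonzero function $f\le0$ with $J(f)\ge0$, which is impossible. Let $f^*$ be a maximizer. It is a rational function vanishing at infinity, so the contact set $X=\{a:f^*(a)=1\}$ is finite.

We claim that $J$ is a nonnegative combination of the evaluations at the points of $X$. If not, Farkas' lemma gives $\phi\in\mathcal F$ with $\phi\le0$ on $X$ and $J(\phi)>0$. After subtracting a small multiple of the positive function $f_1$, we may assume $\phi<0$ on $X$. Then $f^*+\delta\phi\le1$ for small $\delta>0$, and this function has a larger value of $J$. This contradiction proves the claim.

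There is thus a $k$-flat measure $\nu^*$ carried by $X$. For every $k$-flat $\nu$,
$$\nu(\mathbb R)\ge\int f^*d\nu=J(f^*)=\nu^*(\mathbb R), \tag{4.2}$$
with equality only if $\nu$ is carried by $X$.

It remains to show that $X$ has at most $k$ points. The degree of $1-f^*$, which can be $4k$, is too large to give this directly. Write $f^*(a)={\rm Im}\,R(a-i/2)$, where $R(z)$ is a real polynomial in $1/z$ without constant term, of degree $d$ with $1\le d\le2k$. The continuation of $1-f^*$ to the complex plane is
$$F(z)=1-\frac{R(z-i/2)-R(z+i/2)}{2i}. \tag{4.3}$$
Its only poles are at $\pm i/2$, and they have order $d$.

The function ${\rm Im}\,R$ is harmonic below the line ${\rm Im}\,z=-1/2$ and vanishes at infinity. On that line it equals $f^*\le1$, so it is at most one below the line as well. Therefore, for real $u\ne0$,
$${\rm Re}\,F(u\pm i/2)=1-\tfrac12\,{\rm Im}\,R(u-i)\ge\tfrac12 . \tag{4.4}$$

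We apply the argument principle to a long rectangle with sides on ${\rm Im}\,z=\pm1/2$, indented inward by small half circles around $\pm i/2$. Each half circle changes $\arg F$ by $\pi d+o(1)$. The rest of the contour consists of two arcs. On them ${\rm Re}\,F>0$, by (4.4) and because $F\to1$ at infinity, so each changes $\arg F$ by less than $\pi$. Hence $F$ has at most $d+1\le2k+1$ zeros in the strip, counted with multiplicity.

Since $F\ge0$ on the real axis, every point of $X$ is at least a double zero. Thus $X$ has at most $k$ points. By Section 3, any $k$-flat measure carried by $X$ is $\nu_k$. In particular $\nu^*=\nu_k$, and (4.2) becomes
$$\nu(\mathbb R)\ge M_k\quad\text{for every $k$-flat }\nu,\qquad\text{with equality only for }\nu=\nu_k . \tag{4.5}$$

In terms of the source this is our main bound. *If the limiting source $\mu$, an arbitrary probability measure, has order $k$, then $t_c\le t_k$. Equality holds if and only if $\mu$ is a translate of $\mu_k$.* Applying (4.5) to $\nu_{k+1}$ also shows that $t_{k+1}<t_k$.

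The conclusion of (4.5) holds under the weaker assumption $h_\nu=O(u^{2k-1})$. Indeed the symmetrization of $\nu$ is then $k$-flat and has the same mass. In the case of equality, $\nu$ is carried by the $\lambda_j$, so that $h_\nu=(1-c/u)h_k$ for some constant $c$. Both $h_\nu$ and $h_k$ are $1+O(u^{-2})$ at infinity, and therefore $c=0$.

By (2.8) this gives a sequence of sharp inequalities for the density, of which Biane's is the first. *For any probability measure $\mu$, if $\rho(E)>0$ and the first $2k-2$ derivatives of $\rho$ vanish at $E$, then*
$$\rho(E)\le t_k/2\pi , \tag{4.6}$$
*with equality only when $\mu$ is $\mu_k$ centered at $E$.*

## 5. Behavior at large order

We first bound $M_k$ from below. Since
$$P(u)=\frac1{\frac12-iu}+\frac1{\frac12+iu},$$
the function $1-h_k$ has a positive real part in the strip $|{\rm Im}\,u|<1/2$. Hence $h_k/(2-h_k)$ is bounded by one there, and it has a zero of order $2k$ at the origin. The map $v=\tanh(\pi u/2)$ sends the strip onto the unit disc. Schwarz's lemma gives, for real $u$,
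$$1-h_k(u)\ge\frac{1-v^{2k}}{1+v^{2k}} .$$
We integrate over $u$, use $\int(1-h_k)\,du=2\pi M_k$, and put $|v|=e^{-z}$:
$$\pi^2M_k\ge\int_0^\infty\frac{\tanh kz}{\sinh z}\,dz\ge\int_0^\infty(1-e^{-kz})\frac{e^{-z}}z\,dz=\ln(k+1). \tag{5.1}$$

For the opposite inequality we need the largest root. A Fourier transform shows that $P={\rm sech}(\pi\,\cdot)*(\pi\delta+K)$. With the function $w$ of (3.4), this gives
$$h_k={\rm sech}(\pi\,\cdot)*(w\,da-\pi\nu_k).$$
The derivatives of ${\rm sech}\,\pi a$ of order less than $2k$ span the functions $p(\tanh\pi a)\,{\rm sech}\,\pi a$, where $p$ is a polynomial of degree less than $2k$. Now put $v=\tanh\pi a$ and $v_j=\tanh\pi\lambda_j$. The flatness of $\nu_k$ becomes the quadrature formula
$$\int_{-1}^1\frac{p(v)\,w\,dv}{\sqrt{1-v^2}}=\pi^2\sum_j\frac{m_j\,p(v_j)}{\cosh\pi\lambda_j},\qquad\deg p<2k. \tag{5.2}$$

We apply it to $p=q^2$ and $p=(1-v)q^2$, with $q=\prod_{j<k}(v-v_j)$. Using (3.5), and then the $k$-point Gauss–Chebyshev rule, we find
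$$1-v_k\ge\frac12\,\frac{\int(1-v)\,q^2(1-v^2)^{-1/2}dv}{\int q^2(1-v^2)^{-1/2}dv}\ge\frac12\Big(1-\cos\frac\pi{2k}\Big)\ge\frac1{2k^2}.$$
Since $1-v_k\le2e^{-2\pi\lambda_k}$, we obtain
$$\pi\lambda_k\le\ln2k . \tag{5.3}$$

Next let $\nu$ be any measure of mass $M$, carried by an interval of length $2\ell$, with $h_\nu\ge0$. At a distance $r$ from the interval, $1-h_\nu\le\min(1,M/r^2)$. Integration gives
$$2\pi M\le2\ell+4\sqrt M . \tag{5.4}$$
For $\nu_k$, the inequalities (5.1), (5.3) and (5.4) yield
$$\sqrt{\ln(k+1)}\le\frac\pi{t_k}\le1+\sqrt{1+\ln2k}. \tag{5.5}$$

We can now complete the proof of (1.4). For $n>k$ and $0\le\theta<1$, consider $\nu=(1-\theta)\nu_k+\theta\nu_n$. The function $h_\nu=(1-\theta)h_k+\theta h_n$ is positive except for a zero of order exactly $2k$ at the origin. The masses of these measures fill $[M_k,M_n)$, and $M_n\to\infty$ by (5.1). *Every $t_c$ in $(0,t_k]$ is therefore attained by a source of order $k$ with finitely many levels.*

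The same estimates give the width that a source must have. If a source of order $k$ is carried by an interval of length $2W$, then (5.4) with $M=t_c^{-2}$ and $\ell=W/t_c$ gives
$$W\ge\frac\pi{t_c}-2\ge\sqrt{\ln(k+1)}-2 . \tag{5.6}$$
For $\mu_k$, (5.3) and (5.5) give $W=t_k\lambda_k\le\sqrt{\ln(k+1)}+1$. The bound (5.6) is thus optimal up to an additive constant.

## 6. Crossover for finite $N$

We fix $k$, and let $H_0$ have the levels $t_k\lambda_j$ with multiplicities $Nt_k^2m_j+O(1)$. Define
$$\alpha=\frac12\sum_jm_jP(\lambda_j)^2,\qquad\beta=\prod_jP(\lambda_j),\qquad\sigma=(\beta t_k^2N)^{\frac1{2k+1}}, \tag{6.1}$$
so that $h_k(u)\sim\beta u^{2k}$ at the origin. The phase of $b$ then has a stationary point of order $2k+1$ after a linear term is removed. This leads to the higher Airy function
$${\rm Ai}_k(r)=\frac1\pi\int_0^\infty\cos\Big(rq+\frac{q^{2k+1}}{2k+1}\Big)dq . \tag{6.2}$$
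In Appendix C we prove that, *for these sources and every real $\xi$,*
$$\lim_{N\to\infty}\Big[N-S\Big(Nt_k+\frac{\sigma\xi}{\alpha t_k}\Big)\Big]=\int_\xi^\infty(r-\xi)\,{\rm Ai}_k(r)^2\,dr . \tag{6.3}$$

For $k=1$ we have $\sigma=(16N)^{1/3}$, and (6.3) is the Airy crossover of [1]. Two equally populated levels at $\pm1/2$ already reduce the width to $N^{1/5}$.

One might hope to escape the bound (1.4) by tuning the source with $N$. To exclude this, define $t_c$ by (2.7) from the spectral distribution of the finite matrix $H_0$ itself.

*Fix $k\ge1$ and $t_*>t_{k+1}$. There are constants $C,c>0$, depending only on $k$ and $t_*$, such that for every $N$ and every $H_0$ with $t_c\ge t_*$,*
$$S(Nt_c-\Delta)\ge N-CN\Big(\frac\Delta N\Big)^{1+\frac1{2k}},\qquad N^{1/3}\le\Delta\le cN . \tag{6.4}$$

The proof is also in Appendix C. For $t_{k+1}<t_*<t_k$, the source $\mu_k$ and (1.3) show that the exponent in (6.4) cannot be increased.

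## 7. Discussion

The smoothing of the kink found in [1] cannot be undone by any source with a limiting spectral distribution. The exponent can come arbitrarily close to one, but only if the plateau starts earlier, and (1.4) gives the exact relation between the two. The same source solves two extremal problems at order $k$: it has the fewest levels, and it has the latest Heisenberg time.

The Bethe equations arise because the residues of (3.1) must be those of a positive sum of Lorentzians of equal width. No property of the spin chain was used. If the poles of $b$ are left free, the requirement that its phase be maximally linear is the one that defines Thomson's delay filter [12]. In the matrix model the poles lie on a line, and their multiplicities are free instead.

We have found the smallest width of a source of order $k$ only up to an additive constant, and (6.4) is proved only for $\Delta\ge N^{1/3}$. Our statements about the form factor also require $V$ to be Gaussian. The inequalities (4.6) concern the free convolution alone, so they apply to every ensemble with this limiting density.

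## Appendix A: Integral representation for the form factor

Both sides of (2.3) are continuous in the $\epsilon_j$, so we may take these to be distinct. Let $\gamma$ be the centered Gaussian density of variance $1/N$. By the Itzykson–Zuber formula [13], the eigenvalues $E_i$ of $H$ have a density proportional to $\det[E_i^{\,l-1}]\det[\gamma(E_i-\epsilon_j)]$.

Let $\ell_l$ be the Lagrange polynomials, with $\ell_l(\epsilon_j)=\delta_{jl}$. Let $p_l$ be the polynomials of degree less than $N$ for which $\int\gamma(E-z)p_l(E)\,dE=\ell_l(z)$ for all complex $z$. Andréief's identity gives
$$\Big\langle\prod_i(1+\phi(E_i))\Big\rangle=\det(1+B_\phi),\qquad(B_\phi)_{jl}=\int\phi(E)\,\gamma(E-\epsilon_j)\,p_l(E)\,dE . \tag{A.1}$$
Expanding to second order, we find that the variance of ${\rm Tr}\,\phi(H)$ is ${\rm Tr}B_{|\phi|^2}-{\rm Tr}B_\phi B_{\bar\phi}$.

For $\phi=e^{-i\tau E}$ the first term is $N$. Completing the square in the Gaussian, we have
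$$(B_\phi)_{jl}=e^{-x/2-ixa_j}\,\ell_l(\epsilon_j-it)=e^{-x/2-ixa_j}\,\frac{c_j}{1+i(a_j-a_l)}\,\frac{d_j}{d_l}, \tag{A.2}$$
where
$$c_j=\prod_{n\ne j}\Big(1-\frac i{a_j-a_n}\Big),\qquad d_j=\prod_{n\ne j}(a_j-a_n).$$
The $d_j$ cancel in the trace, and
$$N-S(\tau)=\sum_{j,l}c_j\bar c_l\,\frac{e^{-x(1+i(a_j-a_l))}}{(1+i(a_j-a_l))^2}. \tag{A.3}$$
The residue of $1-b$ at $a_j-i/2$ is $ic_j$, so $U(s)=\sum_jc_je^{-(1/2+ia_j)s}$. Inserting this in the right side of (2.3) gives (A.3).

## Appendix B: Uniqueness of the Bethe roots

For the rigorous theory of these equations see [6,14]. We include a short proof of what we need, using an action of the type introduced by Yang and Yang [15].

Let $G(u)=\int_0^u\arctan v\,dv$. In the chamber $\lambda_1<\dots<\lambda_k$, the solutions of (1.5) are the critical points of
$$Y=\sum_j\big[k\,G(2\lambda_j)-\pi I_j\lambda_j\big]-\sum_{j<l}G(\lambda_j-\lambda_l). \tag{B.1}$$
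We have $G(u)=\frac\pi2|u|+O(\ln(2+|u|))$. In the chamber,
$$2\sum_jI_j\lambda_j=\sum_{j<l}|\lambda_j-\lambda_l|\le(k-1)\sum_j|\lambda_j| .$$
Hence $Y\ge\pi\sum_j|\lambda_j|$ up to logarithmic terms, and $Y$ tends to infinity with $|\lambda|$.

Consider the flow $\dot\lambda=-\nabla Y$. On a wall $\lambda_j=\lambda_{j+1}$ we have $\dot\lambda_{j+1}-\dot\lambda_j=\pi$. The flow therefore stays in the chamber, and the walls contain no critical point. Every trajectory is bounded and accumulates only at critical points.

At a critical point the $m_j$ are positive, so (3.6) holds. The Hessian there is
$$\partial_j\partial_lY=\delta_{jl}\,Z'(\lambda_j)+K(\lambda_j-\lambda_l). \tag{B.2}$$
The first term is nonnegative. The second is positive definite, because $K$ has a positive Fourier transform. Every critical point is thus a nondegenerate minimum.

The basins of attraction of these minima are open and disjoint, and they cover the chamber. Since the chamber is connected, there is exactly one critical point.

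## Appendix C: Estimates near the Heisenberg time

We use Parseval's formula below the real axis. For $0<\eta<1/2$, the Fourier transform of $e^{\eta s}U(s)$ is $1-b(\omega-i\eta)$, and
$$\ln|b(\omega-i\eta)|=N\int_0^\eta{\rm Re}\,g(\omega-iy)\,dy . \tag{C.1}$$

We first prove (6.3). Put $N'=Nt_k^2$ and $\varepsilon=\sigma\xi/(\alpha N')$. Then $t=t_k(1+\varepsilon)$ and $x=N'(1+\varepsilon)^2$, and the points $a_j$ take the values $\lambda_j/(1+\varepsilon)$.

Let $s_0=Ng(0)$. Using $\sum_jm_jP(\lambda_j)=1$ and $-\lambda P'(\lambda)=2P-P^2/2$, we find
$$s_0=N'\big[1+(2-\alpha)\varepsilon\big]+O(1).$$
Thus $\xi_N=(x-s_0)/\sigma$ tends to $\xi$. Moreover, uniformly for $|{\rm Im}\,\zeta|\le1/4$,
$$Ng(\zeta)-s_0=-N'h_k(\zeta)+O\big(\sigma\min(1,|\zeta|)\big). \tag{C.2}$$

Define $\Phi_N(r)=-\sigma e^rU(s_0+\sigma r)/b(0)$. With $\zeta=(q-i)/\sigma$, its Fourier transform is
$$\hat\Phi_N(q)=e^{-is_0\zeta}\,\frac{b(\zeta)-1}{b(0)}. \tag{C.3}$$
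We have $|e^{-is_0\zeta}|=e^{-s_0/\sigma}$, which is smaller than any power of $1/N$. Integrating $b'=iNgb$ and using (C.2), we obtain at fixed $q$
$$\hat\Phi_N(q)\to\exp\Big[-\frac{i(q-i)^{2k+1}}{2k+1}\Big]. \tag{C.4}$$

To show convergence in $L^2$, fix a small $\delta$ and put $\omega=q/\sigma$. There are three regions.

- For $|\omega|\le\delta$ and $0\le y\le1/\sigma$, we have ${\rm Re}\,h_k(\omega-iy)\ge c\,\omega^{2k}-Cy^{2k}$. By (C.1) and (C.2), $|e^{-is_0\zeta}b(\zeta)|\le Ce^{-cq^{2k}}$.
- For $\delta\le|\omega|\le N$, we have ${\rm Re}\,h_k(\omega-iy)\ge c$. The same quantity is then at most $Ce^{-cN/\sigma}$.
- For $|\omega|\ge N$, we have $|b(\zeta)-1|\le CN/|\omega|$.

Dominated convergence applies to the term containing $b$ in the first region, and all other contributions tend to zero in $L^2$.

A shift of the contour in (6.2) shows that the limit (C.4) is the Fourier transform of $e^r{\rm Ai}_k(r)$. Finally, (2.3) reads
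$$N-S=\int(r-\xi_N)_+\,e^{-2r}\,|\Phi_N(r)|^2\,dr .$$
The weight is bounded and converges uniformly, which proves (6.3).

We turn to (6.4). Let $t=t_c-\Delta/N$ and $\eta=1/\Delta$. If $c$ is small enough, the range of $\Delta$ implies $t\ge t_*/2$, $\eta\le1/4$ and $N\eta^3\le1$. Since $t^2\Theta_t$ increases with $t$, we have $g\le t_c^2$. Since $t_c\le2$, we also have $t^2\ge t_c^2-4\Delta/N$.

In (2.3) we use $(s-x)_+\le\Delta\,(s/x)^2e^{2\eta(s-x)}$. Parseval's formula gives
$$N-S\le\frac{\Delta\,e^{-2\eta x}}{2\pi x^2}\int|b'(\omega-i\eta)|^2d\omega .$$
Now $|g(\omega-i\eta)|\le Cg(\omega)$, and (C.1) gives $\ln|b(\omega-i\eta)|=N\eta g(\omega)+O(N\eta^3)$. Therefore
$$N-S\le C\Delta\int g\,\exp\Big[-\frac{2N}\Delta\,(t_c^2-g)\Big]d\omega . \tag{C.5}$$

Fix $t'$ with $t_{k+1}<t'<t_*$. We claim that there is $\gamma_0>0$ such that, for every probability measure $\kappa$ and $g=P*\kappa$,
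$$g(\omega)\ge t'^2\quad\Longrightarrow\quad\max_{1\le n\le2k}|g^{(n)}(\omega)|\ge\gamma_0 . \tag{C.6}$$
Otherwise we translate $\omega$ to the origin and take a vague limit. This gives a measure $\kappa$ of mass at most one, with $g(0)\ge t'^2$ and $g^{(n)}(0)=0$ for $1\le n\le2k$. Then $\nu=\kappa/g(0)$ has $h_\nu=O(u^{2k+1})$ and a mass smaller than $M_{k+1}$. This contradicts (4.5), in the form extended to odd orders in Section 4.

All derivatives of $g$ are bounded by absolute constants. Cut the line into intervals of a fixed small length. On an interval which meets $\{g\ge t'^2\}$, we have $g\ge t'^2/2$ throughout, and $|g^{(n)}|\ge\gamma_0/2$ throughout for some $1\le n\le2k$. The number of these intervals is bounded, because $\int g=2\pi$.

We use the sublevel set estimate [16]: if $|f^{(n)}|\ge1$ on an interval, the subset on which $|f|\le\delta$ has measure at most $C_n\delta^{1/n}$. Applied to $t_c^2-g$, it gives
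$$\int_{\{t_c^2-g\le\delta\}}g\,d\omega\le C\delta^{1/(2k)} \tag{C.7}$$
for $\delta\le\min(1,t_*^2-t'^2)$. For larger $\delta$, (C.7) follows from $\int g=2\pi$.

We integrate (C.7) against $(2N/\Delta)e^{-2N\delta/\Delta}d\delta$. This bounds the integral in (C.5) by $C(\Delta/N)^{1/(2k)}$ and proves (6.4).
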